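# Exact Full Conformal Prediction for Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Full conformal prediction gives distribution-free prediction sets without setting data aside. However, it refits the model at every real label, and computing it efficiently is an open problem outside a few special estimators. We solve this problem for convex empirical risk minimization through a choice of score: an observation is scored by the drop in the optimal training objective when it is deleted. For a convex loss of the residual and any convex regularizer, the resulting full conformal set is an interval on every data set. Its endpoints can be located to relative precision $\eta$ with an expected $O(n+\log n\log(1/\eta))$ model fits, without smoothness, strong convexity or stability assumptions. The same set is a leave-one-out cross-conformal set, with coverage $1-\alpha$ instead of $1-2\alpha$. For differentiable losses, a signed score gives conformal predictive distributions for every convex regularizer. Under distributional assumptions, we also show that the interval is close to the jackknife+ interval in any dimension, and close to the oracle interval when the fitted values are consistent.

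## 1 Introduction

Many regression methods minimize a convex objective, including the Lasso and its structured variants, robust regression and kernel methods. Their predictions are easy to compute, but valid error bars are harder to obtain. Split conformal prediction provides them by reserving some observations for calibration. These observations are then lost for training, and the others are lost for calibration.

Full conformal prediction uses every observation for both purposes (Vovk et al., 2005). Each candidate label is attached to the test input, the model is refitted, and the label is kept if the test point does not look too unusual. For exchangeable data, the retained set contains the true label with probability at least $1-\alpha$.

Three obstacles limit this method in regression.

First, there are infinitely many candidate labels, and the retained set need not be an interval. Ndiaye and Takeuchi (2023) describe its efficient computation as an open problem, and their bisection method must assume that the set is an interval. Even for the Lasso, the exact algorithm of Lei (2019) follows a solution path and comes with no polynomial bound on its number of pieces.

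Second, the general-purpose leave-one-out substitutes lose a factor of two. The jackknife+ (Barber et al., 2021) and the tournament correction (Bhattacharyya et al., 2026) guarantee only $1-2\alpha$ unless the learner is stable. Ndiaye and Takeuchi (2023) note the absence of a cross-conformal method that is valid at level $1-\alpha$ without being conservative.

Third, a conformal predictive *distribution* requires the rank of the test point to be monotone in its label. Efficient constructions are known for a narrow class of learners, notably least squares and kernel ridge regression (Vovk et al., 2018, 2019, 2020).

We remove these obstacles for convex learners with *gap conformal prediction* (GapCP). This is full conformal prediction with a score given by the gap between two optimal values of the training objective. It reduces to two operations:

1. Train on the observed data and record the optimal objective.
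2. Replace one training point by the test point, and find the labels for which the optimal objective does not increase.

A label is kept if it passes the second test for roughly a fraction $\alpha$ of the training points or more.

We prove that the kept labels form an interval with the exact conformal coverage (Theorem 1), and that this interval is efficiently computable (Theorem 2). A signed gap gives predictive distributions (Theorem 3). Within a natural family of scores, only the gap makes the leave-one-out construction valid at level $1-\alpha$ (Theorem 4). Theorems 5 and 6 control the length of the interval.

## 2 GapCP: an Exact Conformal Procedure for Convex Learners

An observation is a pair $z=(x,y)$. The label $y$ is real, and $x$ lies in a separable Hilbert space, such as $\mathbb R^d$ or a kernel feature space. Data sets are multisets, and $A+z$ denotes $A$ with $z$ added. The training objective and its optimal value are

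$$
E_A(\theta):=R(\theta)+\sum_{(x,y)\in A}\rho\big(y-\langle\theta,x\rangle\big),\qquad F(A):=\min_\theta E_A(\theta). \tag{1}
$$

We make the following assumptions.

- The loss $\rho:\mathbb R\to[0,\infty)$ is convex, with $\rho(r)=0$ exactly when $r=0$.
- The regularizer $R$ is convex. It may take the value $+\infty$, so constraints are allowed.
- The minima we write are finite and attained. We denote by $\theta_A$ a measurably selected minimizer of $E_A$.

A *fit* is one computation of $F(A)$ and $\theta_A$. The *gap* of $z$ relative to $A$ is

$$
s(z\mid A):=F(A+z)-F(A)\ge 0. \tag{2}
$$

Let $S=\{z_1,\dots,z_n\}$ be the training set, with $n\ge2$. Let $x$ be the test input and $\hat y:=\langle\theta_S,x\rangle$ its prediction. Put $S^y:=S+(x,y)$, where the new point has index $n+1$. A subscript $-j$ denotes deletion of point $j$. The scores in the augmented data set are

$$
s_j(y):=F(S^y)-F(S^y_{-j}),\qquad j=1,\dots,n+1. \tag{3}
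$$

Fix $\alpha\in(0,1)$ such that $m:=\lfloor\alpha(n+1)\rfloor\ge1$. The full conformal set for these scores is

$$
\widehat C:=\big\{y:\ s_{n+1}(y)\le s_i(y)\ \text{ for at least $m$ indices } i\le n\big\}. \tag{4}
$$

**The GapCP procedure.**

1. Fit the model on $S$ and record $F(S)$.
2. For each $i\le n$, let $L_i$ and $U_i$ be the infimum and supremum of
$$
I_i:=\big\{y:\ F\big(S_{-i}+(x,y)\big)\le F(S)\big\}. \tag{5}
$$
3. Return $[L,U]$, where $L$ is the $m$-th smallest $L_i$ and $U$ is the $m$-th largest $U_i$.

Each endpoint in step 2 is the value of a convex program in $(\theta,y)$. For instance,

$$
U_i=\sup_{\theta,y}\big\{y:\ E_{S_{-i}}(\theta)+\rho\big(y-\langle\theta,x\rangle\big)\le F(S)\big\}.
$$

**Theorem 1.**

*(a) For all data, all $i\le n$ and all $y$,*

$$
s_{n+1}(y)\le s_i(y)\iff y\in I_i\iff s\big((x,y)\mid S_{-i}\big)\le s(z_i\mid S_{-i}). \tag{6}
$$

*(b) Each $I_i$ is a closed interval containing $\hat y$. It is bounded if $E_{S_{-i}}$ has bounded sublevel sets. The set $\widehat C$ is the closed interval with endpoints $L$ and $U$.*

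*(c) If the training points and the test point $(X_{n+1},Y_{n+1})$ are exchangeable, then*

$$
\mathbb P\big(Y_{n+1}\in\widehat C\big)\ \ge\ 1-\frac{m}{n+1}\ \ge\ 1-\alpha .
$$

*The first inequality is an equality if the data are i.i.d., the law of $Y$ given $X$ has no atoms, and $E_{S_{-1}}$ almost surely has a unique minimizer.*

The left side of (6) is the comparison made by full conformal prediction. The right side is the comparison made by leave-one-out cross-conformal prediction (Vovk, 2015), in which two points are scored against the other $n-1$. For the gap, the two methods therefore coincide.

It is not necessary to compute all $2n$ endpoints.

**Theorem 2.** *Suppose that all $I_i$ have length at most $D$, which need not be known. For any $\eta>0$, a randomized algorithm always returns $\tilde L\in[L-\eta,L]$ and $\tilde U\in[U,U+\eta]$. Its expected number of fits is*

$$
O\big(n+\log n\,\log(2+D/\eta)\big).
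$$

*For the Lasso with rational data and a positive rational penalty, its running time is polynomial in the input length and in $\log(1/\eta)$.*

All proofs are in Appendix B. Appendix A treats inexact solvers, vector labels, and further objectives such as generalized linear models and minimum-norm interpolation.

**Remark.** The score $s_i(y)$ is a difference of two convex functions of $y$, so it can oscillate. However, the term $F(S^y)$ is common to all scores and cancels from every comparison. What remains is one convex function compared with a constant. Absolute residuals have no such cancellation.

## 3 Monotone Ranks: A Predictive Distribution for GapCP

We now ask for a distribution function for the test label. Let $r_j(y)$ be the residual of point $j$ in the fit to $S^y$, and define the signed gap

$$
\sigma_j(y):=\operatorname{sign}\big(r_j(y)\big)\,s_j(y).
$$

For $\tau\in[0,1]$, the randomized rank of the test point is

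$$
Q(y,\tau):=\frac{\#\{i\le n:\sigma_i(y)<\sigma_{n+1}(y)\}+\tau\big(1+\#\{i\le n:\sigma_i(y)=\sigma_{n+1}(y)\}\big)}{n+1}.
$$

Such a rank is calibrated for any symmetric score. The difficulty is monotonicity in $y$, because all the scores move when $y$ does. With ordinary residuals, monotonicity can fail even for least squares (Vovk et al., 2019).

**Theorem 3.** *Assume that $\rho$ is differentiable and that the intervals $I_i$ are bounded. Then:*

*(a) $Q$ is nondecreasing in $y$ and in $\tau$, with $\lim_{y\to-\infty}Q(y,0)=0$ and $\lim_{y\to+\infty}Q(y,1)=1$.*

*(b) For exchangeable data and an independent uniform $\tau$, the variable $Q(Y_{n+1},\tau)$ is uniform on $[0,1]$.*

*(c) If $F(S_{-i})<F(S)$, then $\sigma_{n+1}-\sigma_i$ has exactly one zero. This zero is $U_i$ if $y_i>\langle\theta_S,x_i\rangle$, and $L_i$ otherwise.*

Properties (a) and (b) are the axioms of a conformal predictive system. Property (c) locates its jumps through the convex programs of Section 2. The regularizer need not be differentiable, so the theorem covers the Lasso, the group Lasso and nuclear-norm regression.

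## 4 Deleted Scores, Fitted Scores, and Averaged Scores

The gap lies between the two usual scores. For $z=(x,y)$, write $\ell_z(\theta):=\rho(y-\langle\theta,x\rangle)$. Give $z$ a weight $\beta\in[0,1]$, and let $\theta_\beta$ minimize $E_A+\beta\ell_z$.

- The *deleted* score $\ell_z(\theta_0)$ evaluates a model that has not seen $z$.
- The *fitted* score $\ell_z(\theta_1)$ evaluates a model trained on $z$.
- The gap averages over all intermediate weights:

$$
\ell_z(\theta_1)\ \le\ s(z\mid A)=\int_0^1\ell_z(\theta_\beta)\,d\beta\ \le\ \ell_z(\theta_0). \tag{7}
$$

The identity is an envelope formula (Milgrom and Segal, 2002). Scellier et al. (2022, Appendix B.3) prove it for a smooth energy perturbed by a cost, together with the monotonicity in $\beta$ that gives the two bounds. Lemma 10 gives the nonsmooth form used here.

As an example, suppose that $\rho(r)=r^2/2$ and that $E_A$ is quadratic with invertible Hessian $M$. Put $e:=y-\langle\theta_A,x\rangle$ and $h:=\langle x,M^{-1}x\rangle$. The residual at weight $\beta$ is $e/(1+\beta h)$, so

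$$
s(z\mid A)=\frac{e^2}{2(1+h)}. \tag{8}
$$

This is half the square of the studentized residual. Hence Theorem 3 contains the studentized least squares and kernel ridge systems of Vovk et al. (2018, 2019).

One could also average with another probability measure $\nu$ on $[0,1]$. Define $s_\nu(z\mid A):=\int\ell_z(\theta_\beta)\,\nu(d\beta)$ and the leave-one-out set

$$
\widehat C_\nu:=\big\{y:\ s_\nu\big((x,y)\mid S_{-i}\big)\le s_\nu(z_i\mid S_{-i})\ \text{ for at least $m$ indices } i\big\}.
$$

The point mass at $0$ gives the usual leave-one-out cross-conformal set. The uniform measure gives $\widehat C$.

**Theorem 4.** *Let $m\ge2$. If $\nu$ is not uniform, then for ridge regression in $\mathbb R^2$ there is an exchangeable distribution under which $\mathbb P(Y_{n+1}\in\widehat C_\nu)<1-\alpha$.*

## 5 The Length of the Interval

### 5.1 A Simple Linear Regression Example

Take scalar least squares with $R=0$ and $2\le m\le n-1$. Let $x_1=\dots=x_n=1$, $y_1=0$ and $y_2=\dots=y_n=1$. Let the test input be $x>n$.

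As functions of the candidate label, the test residual has slope $n/(n+x^2)$, and each training residual has slope $-x/(n+x^2)$. Full conformal prediction with absolute residuals therefore keeps every label of sufficiently large magnitude. It rejects $y=x+1/x$, where $n-1$ training residuals vanish and the test residual does not. Its set is thus unbounded and disconnected.

By (6) and (8), GapCP returns the interval with endpoints

$$
\frac{n-2}{n-1}\,x\ \pm\ \frac1{n-1}\sqrt{\frac{n-1+x^2}{n}}.
$$

### 5.2 Comparison with the Jackknife+

Let $e_i:=Y_i-\langle\theta_{S_{-i}},X_i\rangle$ be the leave-one-out residuals. The jackknife+ interval $[L^+,U^+]$ results from applying step 3 of GapCP to the endpoints $\langle\theta_{S_{-i}},X_{n+1}\rangle\pm|e_i|$.

Assume that $X$ and $-X$ have the same law, and that every convex 1-Lipschitz function $g$ satisfies

$$
\mathbb P\big(|g(X)-\mathbb Eg(X)|>t\big)\le2e^{-t^2/(2\kappa^2)}\qquad\text{for all }t>0. \tag{9}
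$$

This holds for $X\sim N(0,\Sigma)$ with $\kappa^2=\|\Sigma\|_{\rm op}$. It also holds, with a universal $\kappa$, for independent symmetric coordinates in $[-1,1]$ (Ledoux, 2001).

**Theorem 5.** *Let the data be i.i.d., with $X$ as above and any conditional law of $Y$. Let $\rho$ be even, and fix $\lambda,b>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following implication holds. If every $E_{S_{-i}}$ is $\lambda$-strongly convex and every $|e_i|\le b$, then*

$$
\max\big(|L-L^+|,\,|U-U^+|\big)\ \le\ 6\kappa\sqrt{\frac{\rho(b)\log(8n^2/\delta)}{\lambda}}+\frac bn .
$$

The objective (1) is a sum, so the natural scale is $\lambda\asymp n$. This scale holds with a fixed ridge penalty on the averaged loss. It also holds with high probability for the squared loss with any $R$, when $X\sim N(0,I_d)$ and $d/n$ is bounded by a constant less than one.

In these cases, moving the jackknife+ endpoints by $O(\sqrt{\rho(b)\log n/n}+b/n)$ yields an exact conformal interval. The bound has no explicit dependence on the dimension, and it does not require small leverage.

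### 5.3 Comparison with the Oracle

Now let the data be i.i.d. with $Y=f^*(X)+\xi$, where $\xi$ is independent of $X$. Let $q$ satisfy $\mathbb P(|\xi|\le q)=1-\alpha$, so that the oracle interval is $f^*(x)\pm q$. Assume that $\xi$ has a density lying between $c_0>0$ and $c_1$ on $[-2q,2q]$. Define the in-sample error

$$
\varepsilon_n:=\mathbb E\,\frac1n\sum_{i=1}^n\big|\langle\theta_S,X_i\rangle-f^*(X_i)\big| .
$$

**Theorem 6.** *Let $\rho$ be even, with a 1-Lipschitz derivative. There is a constant $K=K(\rho,q,c_0,c_1)$ such that, for every convex $R$ and every $0<t\le q/2$,*

$$
\mathbb P\Big(\max\big(|L-f^*(X_{n+1})+q|,\ |U-f^*(X_{n+1})-q|\big)>t\Big)\ \le\ K\,\frac{\varepsilon_n+n^{-1/2}}{t}.
$$

Any bound on the in-sample error therefore transfers to the endpoints at the same rate, up to the term $n^{-1/2}$. The corresponding analysis of residual-based full conformal prediction by Lei et al. (2018) also assumes that the fit is insensitive to one added observation. No such assumption is needed here.

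## 6 Related Work

Angelopoulos et al. (2024) give a general account of conformal prediction. Work on its computation divides according to whether the full conformal set itself is obtained.

**Exact approaches.** Closed forms exist for ridge regression (Nouretdinov et al., 2001). Lei (2019) treats the Lasso and the elastic net by following the piecewise linear solution path in the label. Ndiaye and Takeuchi (2023) use bisection, assuming an interval and a known point inside it. Theorem 1 proves both properties for the gap. For the pinball loss, Gibbs et al. (2025) compute a one-sided cutoff using the monotonicity of a dual variable.

The closest precedents concern quadratic objectives. Vovk et al. (2018, 2019) show by matrix calculations that studentized residuals give monotone ranks. Bersson and Hoff (2024) obtain an interval in a normal working model by showing that the individual comparison sets are intervals with a common point. We use the same last step. What is new here is the cancellation (6), which reduces each comparison to a convex inequality without any formula for the estimator.

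**Relaxed approaches.** Chen et al. (2018) retain coverage $1-\alpha$ by training on rounded labels. This changes the learner and costs one fit per grid point. Other methods enclose the conformal set in a larger one, using smoothness or stability bounds (Ndiaye and Takeuchi, 2019; Ndiaye, 2022; Lee and Zhang, 2025; Razafindrakoto et al., 2026).

The jackknife+ and the tournament correction compare observations in pairs. Their worst-case factor of two comes from cycles among these comparisons. By (6), gap comparisons always come from a single ranking.

**The score.** The change in a fitting criterion under deletion is a classical outlier diagnostic (Cook and Weisberg, 1982). If $F$ is replaced by a negative log marginal likelihood, then (2) becomes the negative log posterior predictive density, whose optimality as a conformal score is studied by Hoff (2023).

## 7 Discussion, Limitations, and Conclusion

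Convex regression admits exact, efficiently computable full conformal intervals, with no change to the learner and no data splitting. For differentiable losses it also admits conformal predictive distributions.

The choice of score is essential to this result. We do not compute the full conformal set for absolute residuals, which is a different set and can be disconnected.

GapCP uses $O(n)$ fits per test input, plus a logarithmic search cost. The jackknife+ reuses its $n$ fits across test inputs, so it is cheaper when there are many of them. The cost of GapCP can be reduced by comparing only with a fixed subset $J$ of indices and taking $m=\lfloor\alpha(|J|+1)\rfloor$. The proofs of Theorems 1 and 2 then apply with $|J|$ comparisons, and each fit still uses $n$ points.

The coverage guarantee is marginal, and it assumes that the regularizer is fixed in advance. Our length comparisons are theoretical and rely on the assumptions of Section 5. We have not evaluated the method empirically.

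## References

A. N. Angelopoulos, R. F. Barber, and S. Bates. Theoretical foundations of conformal prediction. arXiv:2411.11824, 2024.

R. F. Barber, E. J. Candès, A. Ramdas, and R. J. Tibshirani. Predictive inference with the jackknife+. *Annals of Statistics*, 2021.

E. Bersson and P. D. Hoff. Optimal conformal prediction for small areas. *Journal of Survey Statistics and Methodology*, 2024.

A. Bhattacharyya, B. Zhang, and R. F. Barber. Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200, 2026.

W. Chen, K.-J. Chun, and R. F. Barber. Discretized conformal prediction for efficient distribution-free inference. *Stat*, 2018.

R. D. Cook and S. Weisberg. *Residuals and Influence in Regression*. Chapman and Hall, 1982.

I. Gibbs, J. J. Cherian, and E. J. Candès. Conformal prediction with conditional guarantees. *Journal of the Royal Statistical Society, Series B*, 2025.

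C. A. R. Hoare. Algorithm 65: Find. *Communications of the ACM*, 1961.

P. Hoff. Bayes-optimal prediction with frequentist coverage control. *Bernoulli*, 2023.

M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 1980.

M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

K. Lee and Y. Zhang. Leave-one-out stable conformal prediction. arXiv:2504.12189, 2025.

J. Lei. Fast exact conformalization of the lasso using piecewise linear homotopy. *Biometrika*, 2019.

J. Lei, M. G'Sell, A. Rinaldo, R. J. Tibshirani, and L. Wasserman. Distribution-free predictive inference for regression. *Journal of the American Statistical Association*, 2018.

P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 2002.

E. Ndiaye. Stable conformal prediction sets. *ICML*, 2022.

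E. Ndiaye and I. Takeuchi. Computing full conformal prediction set with approximate homotopy. *NeurIPS*, 2019.

E. Ndiaye and I. Takeuchi. Root-finding approaches for computing conformal prediction set. *Machine Learning*, 2023.

I. Nouretdinov, T. Melluish, and V. Vovk. Ridge regression confidence machine. *ICML*, 2001.

D. L. Razafindrakoto, A. Celisse, and J. Lacaille. Approximate full conformal prediction in an RKHS. arXiv:2601.13102, 2026.

B. Scellier, S. Mishra, Y. Bengio, and Y. Ollivier. Agnostic physics-driven deep learning. arXiv:2205.15021, 2022.

V. Vovk. Cross-conformal predictors. *Annals of Mathematics and Artificial Intelligence*, 2015.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

V. Vovk, I. Nouretdinov, V. Manokhin, and A. Gammerman. Conformal predictive distributions with kernels. In *Braverman Readings in Machine Learning*, 2018.

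V. Vovk, J. Shen, V. Manokhin, and M. Xie. Nonparametric predictive distributions based on conformal prediction. *Machine Learning*, 2019.

V. Vovk, I. Petej, I. Nouretdinov, V. Manokhin, and A. Gammerman. Computationally efficient versions of conformal predictive distributions. *Neurocomputing*, 2020.

## A A Generalization of Theorem 1: Other Objectives, Vector Labels, and Inexact Solvers

Let $E_A$ be any objective that depends on the multiset $A$, with finite and attained minima. Let $f_\theta(x)$ be the prediction of parameter $\theta$, and put $\hat y:=f_{\theta_S}(x)$. Labels and predictions lie in a convex set $\mathcal Y$. Keep definitions (2)–(5), and assume that for all $A$, $\theta$, $x$ and $y$,

$$
E_{A+(x,y)}(\theta)\ge E_A(\theta),\quad\text{with equality when } y=f_\theta(x). \tag{10}
$$

**Theorem 7.** *The equivalences (6) and the coverage inequality of Theorem 1(c) hold, and every $I_i$ contains $\hat y$. Moreover:*

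*(a) Let $\mathcal Y\subset\mathbb R$. Suppose that each $E_{S_{-i}}$ has connected sublevel sets, that $\theta\mapsto f_\theta(x)$ is continuous, and that each $y\mapsto E_{S_{-i}+(x,y)}(\theta)$ is quasiconvex. Then all $I_i$ and $\widehat C$ are intervals.*

*(b) Let $\mathcal Y\subset\mathbb R^p$. If each $E_{S_{-i}+(x,y)}(\theta)$ is jointly convex in $(\theta,y)$, then all $I_i$ are convex and $\widehat C$ is star-shaped around $\hat y$.*

Part (a) includes Poisson and gamma regression with log link, deviance loss and a convex penalty. It includes the square-root Lasso. It also includes minimum-norm interpolation with linearly independent inputs, where all fitted residuals vanish and the residual-based conformal set is the whole line.

We now return to the setting of Section 2. GapCP depends only on optimal values, so solver errors can be absorbed without losing coverage.

**Proposition 8.** *Suppose that all $I_i$ have length at most $D$. Suppose that each fit returns a parameter that is suboptimal by at most $\gamma$, together with its objective value. For any $\eta>0$, doubling and bisection for each $i$ produce an interval containing $\widehat C$. If $t_{\min}:=\min_i s(z_i\mid S_{-i})>0$, its endpoints are within $\eta+2\gamma D/t_{\min}$ of $L$ and $U$.*

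## B Proofs

The proofs are arranged as follows.

- Section B.1 establishes two facts about optimal values.
- Section B.2 proves the interval and coverage properties (Theorems 1 and 7).
- Section B.3 proves the computational results (Theorem 2 and Proposition 8).
- Sections B.4 and B.5 prove monotonicity and uniqueness (Theorems 3 and 4).
- Sections B.6 and B.7 prove the length comparisons (Theorems 5 and 6).

### B.1 Notation and Properties of the Optimal Value

Throughout, we write

$$
H_i(y):=F\big(S_{-i}+(x,y)\big),\qquad t_i:=s(z_i\mid S_{-i})=F(S)-F(S_{-i}).
$$

Thus $I_i=\{y:H_i(y)\le F(S)\}$.

**Lemma 9.** *Fix the inputs of a data set $A$, and regard $F(A)$ as a function of its labels.*

*(a) This function is convex and continuous.*

*(b) Its minimum over the $j$-th label is attained and equals $F(A_{-j})$.*

*(c) If $\rho$ is differentiable, the function is continuously differentiable. Its $j$-th partial derivative is $\rho'(r_j)$, where $r_j$ is the $j$-th residual of any minimizer.*

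*Proof.* The objective is jointly convex in $\theta$ and the labels, and partial minimization preserves convexity. A finite convex function on a Euclidean space is continuous. This proves (a).

Since $\rho\ge0$, we have $F(A)\ge F(A_{-j})$. Equality holds at the label $\langle\theta_{A_{-j}},x_j\rangle$. This proves (b).

For (c), fix a minimizer $\theta$ at the given labels. As a function of the labels, $E_A(\theta)$ is differentiable, lies above $F(A)$, and touches it at the given point. Every subgradient of $F$ at that point must therefore equal $(\rho'(r_j))_j$. A finite convex function with a unique subgradient everywhere is continuously differentiable. ∎

**Lemma 10.** *The function $\beta\mapsto\ell_z(\theta_\beta)$ is nonincreasing on $[0,1]$, and (7) holds.*

*Proof.* Put $F_\beta:=\min_\theta(E_A+\beta\ell_z)$. For $\beta<\beta'$, evaluate each objective at the minimizer of the other. This gives

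$$
(\beta'-\beta)\,\ell_z(\theta_{\beta'})\ \le\ F_{\beta'}-F_\beta\ \le\ (\beta'-\beta)\,\ell_z(\theta_\beta),
$$

which proves monotonicity. Summing over a partition of $[0,1]$ places $F_1-F_0$ between the lower and upper Riemann sums of a bounded monotone function. Refining the partition proves the identity, and the two bounds follow from monotonicity. ∎

### B.2 Proof of the Interval and Coverage Properties (Theorems 1 and 7)

*Proof of Theorem 1.* (a) By definition, $s_{n+1}(y)=F(S^y)-F(S)$ and $s_i(y)=F(S^y)-H_i(y)$. Therefore

$$
s_{n+1}(y)-s_i(y)=H_i(y)-F(S)=s\big((x,y)\mid S_{-i}\big)-s(z_i\mid S_{-i}). \tag{11}
$$

(b) By Lemma 9, $H_i$ is convex and continuous, so $I_i$ is a closed interval. Evaluating the objective at $\theta_S$ gives

$$
H_i(\hat y)\le E_{S_{-i}}(\theta_S)\le F(S),
$$

so $\hat y\in I_i$. Hence a label $y\ge\hat y$ belongs to $I_i$ exactly when $y\le U_i$. It belongs to at least $m$ of the intervals exactly when $y\le U$. The same reasoning applies for $y\le\hat y$.

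For boundedness, let $y\in I_i$ and let $\theta$ attain $H_i(y)$. Then

$$
E_{S_{-i}}(\theta)\le F(S)\qquad\text{and}\qquad\rho\big(y-\langle\theta,x\rangle\big)\le t_i.
$$

The first inequality bounds $\theta$. The second bounds the residual, since a convex function with a unique minimizer on $\mathbb R$ has bounded sublevel sets. Thus $y$ is bounded.

(c) At $y=Y_{n+1}$, the scores (3) are exchangeable. Call an index *rejected* if fewer than $m$ other indices have a score at least as large. Among any $m+1$ indices, one with the smallest score is not rejected. So at most $m$ indices are rejected, and exactly $m$ if the scores are distinct. Miscoverage is the rejection of index $n+1$, which proves the inequality.

For equality, we show that ties have probability zero. By exchangeability, it suffices to consider a pair $(i,n+1)$.

If $t_i=0$, then $\theta_S$ minimizes $E_{S_{-i}}$ and fits $z_i$ exactly. Uniqueness then forces $Y_i=\langle\theta_{S_{-i}},X_i\rangle$, which has probability zero. If $t_i>0$, the level $F(S)$ exceeds $\min H_i=F(S_{-i})$. The convex function $H_i$ takes this value at no more than two points, which are determined by $S$ and $X_{n+1}$. By (11), a tie requires $Y_{n+1}$ to be one of them, which again has probability zero. ∎

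*Proof of Theorem 7.* Identity (11) and the counting argument above use no property of the objective except symmetry. By (10),

$$
H_i(\hat y)\le E_{S_{-i}}(\theta_S)\le F(S).
$$

It therefore suffices to prove that each $I_i$ is convex. Indeed, if $y$ then lies in $m$ of these sets, so does the segment from $\hat y$ to $y$.

In case (b), convexity follows from partial minimization. In case (a), define

$$
\Theta_i:=\{\theta:E_{S_{-i}}(\theta)\le F(S)\},\qquad J_\theta:=\{y:E_{S_{-i}+(x,y)}(\theta)\le F(S)\}.
$$

Attainment and (10) give $I_i=\bigcup_{\theta\in\Theta_i}J_\theta$. For $\theta\in\Theta_i$, the set $J_\theta$ is an interval containing $f_\theta(x)$. The set $\{f_\theta(x):\theta\in\Theta_i\}$ is connected, lies in $I_i$, and meets each of these intervals. Hence $I_i$ is connected. ∎

### B.3 Proof of the Computational Results (Theorem 2 and Proposition 8)

*Proof of Theorem 2.* We compute $\tilde U$; the other endpoint is symmetric. Put $u_i:=\lfloor(U_i-\hat y)/\eta\rfloor$. For an integer $j\ge0$, Theorem 1 gives

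$$
u_i\ge j\iff H_i(\hat y+j\eta)\le F(S).
$$

Thus two fits compare $u_i$ with any given integer. Doubling and bisection determine $u_i$ in $O(\log(2+D/\eta))$ fits.

We find the $m$-th largest value $u$ among the $u_i$ by randomized selection (Hoare, 1961). In each round, choose a surviving index uniformly at random and determine its value. Compare all other survivors with this value. Stop if the required rank falls among the equal values. Otherwise keep only the side that contains the required rank.

With probability at least $1/2$, a round either stops or discards at least a quarter of the survivors. Hence the expected number of rounds is $O(\log n)$, and the expected total number of comparisons is $O(n)$. Since $u=\lfloor(U-\hat y)/\eta\rfloor$, we return $\tilde U:=\hat y+(u+1)\eta$.

For the Lasso, $\rho(r)=r^2/2$ and $R=\mu\|\cdot\|_1$. Put $B^2:=\sum_i y_i^2$, so that $F(S)\le B^2/2$. Every $y\in I_i$ then satisfies

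$$
|y|\le B+\|x\|_\infty B^2/(2\mu).
$$

We may therefore take $\log D$ polynomial in the input length, and we may take $\eta$ to be a power of two. Each fit is then a rational convex quadratic program of polynomial size. Such programs are solvable exactly in polynomial time (Kozlov et al., 1980), and there are at most $n$ rounds. ∎

*Proof of Proposition 8.* Denote computed values by tildes, and let $\tilde y$ be the prediction of the computed fit to $S$. Then $H_i(\tilde y)\le\tilde F(S)$.

Accept a label for index $i$ when $\tilde H_i(y)\le\tilde F(S)+\gamma$. Every point of the interval $\{H_i\le\tilde F(S)\}$ is accepted, and this interval contains both $I_i$ and $\tilde y$. Conversely, every accepted point satisfies $H_i(y)\le F(S)+2\gamma$. That sublevel set is bounded, because $H_i$ is convex and $I_i$ is bounded and nonempty.

Doubling and bisection on $\tilde y+\eta\mathbb N$ therefore find two consecutive grid points, the first accepted and the second rejected. The second is at least $U_i$, and we use it in place of $U_i$.

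Suppose that $t_i>0$. Then $H_i$ rises by $t_i$ between a minimizer and $U_i$, over a distance of at most $D$. By convexity,

$$
H_i(y)\ge F(S)+t_i(y-U_i)/D\qquad\text{for }y\ge U_i.
$$

So the accepted point is at most $U_i+2\gamma D/t_i$. Treat $L_i$ in the same way and take order statistics. ∎

### B.4 Proof of Monotonicity (Theorem 3)

Fix $i\le n$ and put $\Delta:=\sigma_{n+1}-\sigma_i$. We show that $\operatorname{sign}\Delta(y)$ is nondecreasing.

Let $G(a,y)$ be the optimal value on $S^y$ with the label $y_i$ replaced by $a$. By Lemma 9, $G$ is convex and continuously differentiable, and $\min G=F(S_{-i})$. Moreover,

$$
s_i(y)=G(y_i,y)-\min_aG(a,y),\qquad s_{n+1}(y)=G(y_i,y)-\min_{y'}G(y_i,y').
$$

Since $\rho'(r)$ has the sign of $r$, the two partial derivatives of $G$ at $(y_i,y)$ have the signs of $r_i(y)$ and $r_{n+1}(y)$. By convexity, each of the two scores vanishes exactly when its partial derivative does. Therefore $|\sigma_j|=s_j$ and $\sigma_j$ is continuous, for $j\in\{i,n+1\}$. Also, $\sigma_{n+1}$ is nondecreasing and vanishes at $\hat y$.

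Outside $I_i$ we have $|\sigma_{n+1}|>|\sigma_i|$. Since $\hat y\in I_i$, it follows that $\Delta<0$ to the left of $I_i$ and $\Delta>0$ to its right. Inside $I_i$ there are two cases.

*Case 1: $t_i>0$.* We first show that $\sigma_i$ does not vanish on $I_i$. If $\sigma_i(y)=0$ for some $y\in I_i$, then also $s_{n+1}(y)=0$. Both partial derivatives of $G$ would vanish, giving $G(y_i,y)=\min G=F(S_{-i})$. This contradicts $G(y_i,y)\ge F(S)$.

Hence $\sigma_i$ has constant sign on $I_i$. Since $\theta_S$ minimizes $E_{S^{\hat y}}$, this sign is that of $y_i-\langle\theta_S,x_i\rangle$. Suppose it is positive. As $\min H_i<F(S)$, convexity and (11) give $s_{n+1}<s_i$ in the interior of $I_i$, with equality at its endpoints. Consequently:

- At $L_i$ we have $\sigma_{n+1}\le0<\sigma_i$, so $\Delta<0$.
- In the interior we have $|\sigma_{n+1}|<\sigma_i$, so $\Delta<0$.
- At $U_i$ we have $\sigma_{n+1}=s_{n+1}=s_i=\sigma_i$, so $\Delta=0$.

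The case of a negative sign is symmetric. This proves the claim in Case 1, and also proves (c).

*Case 2: $t_i=0$.* Here $H_i\ge F(S)$ everywhere, so $s_i=s_{n+1}$ on $I_i$. Divide $I_i$ into three consecutive intervals, some possibly empty, on which $\sigma_{n+1}$ is negative, zero and positive.

On the middle interval, $\Delta=0$. On each outer interval, $\sigma_i/\sigma_{n+1}$ is continuous with values in $\{-1,1\}$, so it is constant. There $\Delta$ either vanishes identically or has the sign of $\sigma_{n+1}$ throughout. In every case, $\operatorname{sign}\Delta$ is nondecreasing on $\mathbb R$.

Index $i$ contributes $0$, $\tau$ or $1$ to the numerator of $Q$, according as $\Delta$ is negative, zero or positive. This proves monotonicity. Boundedness of the $I_i$ gives the limits in (a).

For (b), condition on the multiset of the $n+1$ signed scores at $y=Y_{n+1}$. Consider a value of multiplicity $k$, with $l$ scores below it. By exchangeability, the test score takes this value with probability $k/(n+1)$. In that event, $Q$ is uniform on $[l/(n+1),(l+k)/(n+1)]$. These intervals tile $[0,1]$, so $Q$ is uniform. ∎

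### B.5 Proof of Uniqueness (Theorem 4)

Take $R(\theta)=\|\theta\|^2/2$ and $\rho(r)=r^2/2$. With $e$ and $h$ as in (8),

$$
s_\nu(z\mid A)=\tfrac12e^2w(h),\qquad w(h):=\int(1+\beta h)^{-2}\,\nu(d\beta).
$$

Suppose that $(1+h)w(h)$ is constant for $h>0$. Letting $h\to0$ shows that the constant is $1$. Comparing power series then gives $\int\beta^j\,\nu(d\beta)=1/(j+1)$ for every $j$. Moments determine a measure on $[0,1]$, so $\nu$ would be uniform. Hence there are $h_1,h_2>0$ with

$$
(1+h_1)w(h_1)\ne(1+h_2)w(h_2).
$$

Choose $x_1,x_2\in\mathbb R^2$ with $\|x_j\|^2=h_j$ and a small inner product $c$. Put $y_j:=\sqrt{2/w(h_j)}$, so that $s_\nu(z_1\mid\emptyset)=s_\nu(z_2\mid\emptyset)=1$.

Relative to $\{z_2\}$, the point $z_1$ has $e=y_1-cy_2/(1+h_2)$ and $h=h_1-c^2/(1+h_2)$. The same holds with the indices exchanged. Therefore

$$
s_\nu(z_1\mid\{z_2\})-s_\nu(z_2\mid\{z_1\})=-c\,y_1y_2\,\frac{(1+h_1)w(h_1)-(1+h_2)w(h_2)}{(1+h_1)(1+h_2)}+O(c^2).
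$$

Choose a small $c$ that makes this negative. Then increase $y_1$ slightly, so that it remains negative while $s_\nu(z_1\mid\emptyset)>s_\nu(z_2\mid\emptyset)$. All four scores are still positive.

A point $(0,y)$ affects no minimizer and always has score $y^2/2$. Choose $z_3=(0,y_3)$ with

$$
s_\nu(z_1\mid\{z_2\})<y_3^2/2<s_\nu(z_2\mid\{z_1\}).
$$

Add $m-2$ points with input $0$ and very large labels, and $n-m$ copies of $(0,0)$. There are now $n+1$ points.

Score each pair against the remaining points. Then $z_1$ scores above $z_2$, $z_2$ scores above $z_3$, and $z_3$ scores above $z_1$. Each of these three points therefore has exactly $m-1$ opponents that score at least as high. Each large-label point has fewer.

Thus $m+1$ of the points are not covered when they serve as the test point. Under a uniformly random ordering, the miscoverage probability is at least $(m+1)/(n+1)>\alpha$. ∎

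### B.6 Proof of the Comparison with the Jackknife+ (Theorem 5)

We express both $|e_i|$ and the endpoints of $I_i$ through one convex function of the input, and then apply (9) to that function. Put

$$
T:=\rho(b),\qquad\omega:=2\kappa\sqrt{T\log(8n^2/\delta)/\lambda}.
$$

Fix $i$ and condition on $A:=S_{-i}$. We may assume that $E_A$ is $\lambda$-strongly convex, since otherwise there is nothing to prove. Then

$$
V(v):=E_A(\theta_A+v)-F(A)\ge\lambda\|v\|^2/2.
$$

For $t\ge0$, define

$$
\Lambda_t(x):=\sup\big\{\langle v,x\rangle+r:\ V(v)+\rho(r)\le t\big\}.
$$

This function is convex and $\sqrt{2t/\lambda}$-Lipschitz in $x$. It is concave and nondecreasing in $t$. Writing $\rho^{-1}$ for the inverse of $\rho$ on $[0,\infty)$, we have

$$
\rho^{-1}(t)\le\Lambda_t(x)\le\rho^{-1}(t)+\|x\|\sqrt{2t/\lambda}.
$$

Hence $\bar\Lambda(t):=\mathbb E_X\Lambda_t(X)$ is a continuous increasing bijection of $[0,\infty)$.

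Since $\rho$ is even, the definition of the gap gives

$$
\big\{y:s((x,y)\mid A)\le t\big\}=\langle\theta_A,x\rangle+\big[-\Lambda_t(-x),\ \Lambda_t(x)\big]. \tag{12}
$$

By (6), this set equals $I_i$ when $x=X_{n+1}$ and $t=t_i$.

Next, the function $y\mapsto s((X_i,y)\mid A)$ is convex and vanishes only at $\langle\theta_A,X_i\rangle$. It is therefore strictly monotone on each side of that point. It follows that $Y_i$ is an endpoint of (12) when $x=X_i$ and $t=t_i$. Thus, for one choice of sign,

$$
|e_i|=\Lambda_{t_i}(\pm X_i). \tag{13}
$$

By (7), the condition $|e_i|\le b$ implies $t_i\le\rho(e_i)\le T$.

The level $t_i$ depends on $X_i$, so we use a grid that depends only on $A$:

$$
a_j:=\min\Big(T,\ \bar\Lambda^{-1}\big(j(b+2\omega)/n\big)\Big),\qquad j=0,\dots,n.
$$

Consider the following inequalities, for both signs:

$$
|\Lambda_{a_j}(\pm X_i)-\bar\Lambda(a_j)|\le\omega\qquad(1\le j\le n), \tag{14}
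$$

$$
|\Lambda_{t_i}(\pm X_{n+1})-\bar\Lambda(t_i)|\le\omega\qquad(\text{required only when }t_i\le T). \tag{15}
$$

By (9) and the symmetry of $X$, each fails with probability at most

$$
2\exp\big(-\lambda\omega^2/(4\kappa^2T)\big)=\delta/(4n^2).
$$

For (15), we condition on all of $S$. Over all $i$ there are $n(2n+2)\le4n^2$ inequalities, so they hold together with probability at least $1-\delta$.

Work on this event, and suppose that $|e_i|\le b$. We claim that $t_i\le a_n$. This is clear if $a_n=T$. Otherwise (14) gives $\Lambda_{a_n}(\pm X_i)\ge b+\omega>|e_i|$, and the claim follows from (13).

Thus $t_i\in[a_{j-1},a_j]$ for some $j$. Monotonicity in $t$, together with (13), (14) and $\Lambda_0=0$, gives

$$
\big|\,|e_i|-\bar\Lambda(t_i)\big|\le\omega+(b+2\omega)/n.
$$

Combining this with (12) and (15), each endpoint of $I_i$ differs from the corresponding value $\langle\theta_A,X_{n+1}\rangle\pm|e_i|$ by at most

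$$
2\omega+(b+2\omega)/n\le3\omega+b/n.
$$

Order statistics are 1-Lipschitz in the maximum norm, which proves the theorem. ∎

### B.7 Proof of the Comparison with the Oracle (Theorem 6)

We show that each comparison in (6) usually agrees with a comparison of noise magnitudes.

Fix $i$ and put $A:=S_{-i}$. For $x\in\{X_i,X_{n+1}\}$, let $z_{x,u}:=(x,f^*(x)+u)$ and define

$$
\psi_x(u):=s(z_{x,u}\mid A),\qquad g_x(u):=\langle\theta_{A+z_{x,u}},x\rangle-f^*(x),\qquad W_x:=\int_{-2q}^{2q}|g_x(u)|\,du .
$$

The variable $W:=W_{X_i}+W_{X_{n+1}}$ is independent of $\xi_i$. The lower bound on the noise density gives

$$
c_0\,\mathbb EW_{X_i}\le\mathbb E|g_{X_i}(\xi_i)|=\varepsilon_n.
$$

The two summands of $W$ have the same law, so $\mathbb EW\le2\varepsilon_n/c_0$.

By Lemma 9, $\psi_x$ is convex, has minimum $0$, and satisfies $\psi_x'(u)=\rho'(u-g_x(u))$. Since $\rho'$ is 1-Lipschitz, integration gives

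$$
|\psi_x(u)-\psi_x(0)-\rho(u)|\le W_x\qquad\text{for }|u|\le2q. \tag{16}
$$

Suppose that $W_x<\rho(2q)$. Then $\psi_x(\pm2q)>\psi_x(0)$, so $\psi_x$ attains its minimum inside $[-2q,2q]$. Applying (16) at a minimizer gives $0\le\psi_x(0)\le W_x$. By (16) and convexity,

$$
|\psi_x-\rho|\le2W_x\ \text{ on }[-2q,2q],\qquad\psi_x\ge\rho(2q)-2W_x\ \text{ elsewhere}. \tag{17}
$$

Fix $u$ with $q/2\le|u|\le3q/2$, and put $\zeta:=\min(|\xi_i|,2q)$. By (6),

$$
f^*(X_{n+1})+u\in I_i\iff\psi_{X_{n+1}}(u)\le\psi_{X_i}(\xi_i).
$$

Suppose that $|\rho(\zeta)-\rho(u)|>2W$. Then $W<\rho(2q)$, so (17) applies to both inputs. It shows that the event above coincides with $\{|\xi_i|\ge|u|\}$.

To bound the probability of the remaining case, put $c_2:=\rho(q/2)/(q/2)$. By convexity,

$$
|\rho(\zeta)-\rho(u)|\ge c_2\big|\zeta-|u|\big|.
$$

Moreover, for every $r\ge0$,

$$
\mathbb P\big(\big|\zeta-|u|\big|\le r\big)\le(4c_1+2/q)\,r.
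$$

For $r<q/2$ this follows from the upper bound on the density, and for larger $r$ the right side is at least one. Since $W$ is independent of $\zeta$, the two events disagree with probability at most $K_1\varepsilon_n$, where $K_1:=4(4c_1+2/q)/(c_0c_2)$.

Let $N(u)$ be the number of intervals $I_i$ that contain $f^*(X_{n+1})+u$. The indicators of $\{|\xi_i|\ge|u|\}$ are i.i.d., so

$$
\mathbb E\,\big|N(u)/n-\mathbb P(|\xi|\ge|u|)\big|\le K_1\varepsilon_n+\frac1{2\sqrt n}.
$$

We also have $|m/n-\alpha|\le1/n$, and

$$
\mathbb P(|\xi|\ge q-t)\ge\alpha+2c_0t,\qquad\mathbb P(|\xi|\ge q+t)\le\alpha-2c_0t.
$$

By Markov's inequality, each of the four statements

$$
f^*(X_{n+1})\pm(q-t)\in\widehat C,\qquad f^*(X_{n+1})\pm(q+t)\notin\widehat C
$$

fails with probability at most $(K_1\varepsilon_n+\tfrac32n^{-1/2})/(2c_0t)$. By Theorem 1, $\widehat C$ is an interval. When all four statements hold, both of its endpoints are therefore within $t$ of the oracle endpoints. ∎
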